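\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\gap}{\mathcal G}
\newcommand{\Rm}{R_{\max}}
\newcommand{\eb}{\varepsilon_{\rm bias}}
\newcommand{\ea}{\varepsilon_{\rm app}}
\newcommand{\en}{\varepsilon_{\nu}}
\newcommand{\ep}{\varepsilon_{\rm pol}}
\newcommand{\rl}{r_{\rm lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}

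\title{Optimal Rates for Reinforcement Learning with General Utilities\\ via Balanced Dual Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a concave utility of the occupancy measure with parameterized policies and a neural dual critic. \citet{NA26} recently obtained $\tO(\epsilon^{-2})$ sample complexity above an approximation floor, for a randomly selected iterate, assuming a stable dual and a non-degenerate critic Gram matrix. We prove that $\cO(\epsilon^{-1}\log(1/\delta))$ samples suffice for the last iterate, with probability $1-\delta$, and that this is optimal. The Gram matrix may be singular, and the critic errors in the floor are squared. Our one additional condition on the dual is that its region of stability contain the true pseudo-rewards. This holds in all four of their examples, and we show that without it $\Omega(\epsilon^{-2})$ samples are necessary. For smooth separable utilities we also remove the dependence on the size and conditioning of the critic: a one-pass balancing correction gives $\tO(\epsilon^{-1})$ sample complexity uniformly in the network width. The policy conditions are needed only on a superlevel set of the objective, and the state and action spaces may be infinite.
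\end{abstract}

\section{Introduction}

In exploration and imitation, the quality of a policy is a nonlinear function of the distribution of the state-action pairs that it visits. Reinforcement learning with general utilities (RLGU) treats such tasks by maximizing
\[
J(\theta)=F(\lambda_\theta),
\]
where $\lambda_\theta$ is the normalized discounted occupancy measure of a policy $\pi_\theta$ and $F$ is concave \citep{hazan19,zhang20}. The gradient of $J$ is an ordinary policy gradient for the pseudo-reward $r_\theta=\nabla_\lambda F(\lambda_\theta)$. This reward is unknown and changes with the policy.

\citet{NA26} learn $r_\theta$ by minimizing a variational dual objective with a neural critic of width $m$. Combining natural policy gradient with multilevel Monte Carlo, their Theorem~1 bounds the average expected optimality gap, after $\tO(T)$ samples, by
\begin{equation}\label{e:source}
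\sqrt{\eb}+\frac{C}{1-\gamma}\Big(\sqrt{\ea}+\eta_m+\sqrt{(1+\log T)/T}\Big).
\end{equation}
Here $\eb$, $\ea$ and $\eta_m$ measure policy approximation, critic approximation and network linearization. The constant $C$ depends on the smallest eigenvalue of the critic's Gram matrix. As they point out, this eigenvalue is at most inversely proportional to the number of weights, so \eqref{e:source} does not show that widening the network helps.

We replace the rate $T^{-1/2}$ by the optimal rate $T^{-1}$ and, for smooth separable utilities, remove the dependence on the Gram matrix. Two ideas are involved.

\paragraph{Technical novelty: dual curvature accelerates the actor.}
The proof of \eqref{e:source} uses the curvature of the dual only to train the critic. The same curvature adds a negative term, quadratic in $\lambda_{\theta^*}-\lambda_\theta$, to the performance-difference inequality. Since the score has mean zero under $\lambda_\theta$, the main positive term in that inequality is at most a multiple of $\|\nabla J(\theta)\|\,\|\lambda_{\theta^*}-\lambda_\theta\|$. Completing the square bounds the gap by the \emph{squared} gradient norm (Lemma~\ref{l:PL}). The map $\theta\mapsto\lambda_\theta$ need not be invertible or have a convex image.

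\paragraph{Technical novelty: an accurate gradient from an inaccurate critic.}
The fast rate calls for gradient error $n^{-1/2}$ from $n$ samples. Without Gram conditioning, our guarantee for the critic is only $n^{-1/4}$. We cancel the first-order effect of the critic error by adding a weighted dual residual. The weights come from an online sign rule that balances all tangent features at once and is bounded pointwise. What remains is quadratic in the critic error, and so of order $n^{-1/2}$ (Lemma~\ref{l:grad}).

\paragraph{Contributions:}
\begin{itemize}
\item For general stable duals, we prove a last-iterate sample complexity of $\cO(\epsilon^{-1}\log(1/\delta))$ with $\cO(\log(1/\epsilon))$ policy updates. The critic floor improves from $\sqrt{\ea}+\eta_m$ to $\ea+\eta_m^2$ (Theorem~\ref{t:main}(a)).
\item For smooth separable duals, we prove $\tO(\epsilon^{-1})$ sample complexity with no dependence on the Gram matrix or the number of weights. The linearization error enters as $\eta_m^4$ (Theorem~\ref{t:main}(b)).
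\item We prove a matching lower bound, and show that the extra condition we place on the dual cannot be deleted (Theorem~\ref{t:lower}).
\item We show that the usual Fisher and compatibility conditions make the problem trivial when imposed on all parameters (Proposition~\ref{p:global}). We impose them on a superlevel set and prove that the iterates stay there.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Guarantees for RLGU with a neural dual critic, at a fixed discount factor. All three allow infinite spaces. Our results require the dual to be stable at the true pseudo-rewards. The last row also requires a smooth separable dual, and $\en$ is the critic approximation error under the reference measure.}
\label{tab}
\medskip
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
Reference & Gram dependence & Critic floor & Policy updates & Samples\\
\midrule
\citet{NA26} & least eigenvalue & $\sqrt{\ea}+\eta_m$ & $\tO(\epsilon^{-2})$ & $\tO(\epsilon^{-2})$\\
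Theorem~\ref{t:main}(a) & least nonzero eigenvalue & $\ea+\eta_m^2$ & $\cO(\log\frac1\epsilon)$ & $\cO(\epsilon^{-1})$\\
Theorem~\ref{t:main}(b) & none & $\tO(\en+\eta_m^4)$ & $\cO(\log\frac1\epsilon)$ & $\tO(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{General-utility reinforcement learning:}
The dual formulation is due to \citet{zhang20}; see also \citet{zahavy21}. \citet{zhang21} obtain $\tO(\epsilon^{-2})$ sample complexity with tabular occupancy estimates, and \citet{barakat24} obtain $\tO(\epsilon^{-4})$ with parametric ones. \citet{lin26} recently proved $\tO(\epsilon^{-2})$ for mixture policies in linear and bilinear MDPs. They handle exploration and allow linear utilities, which we do not. Our model, dual oracle and critic update are those of \citet{NA26}, the closest work (Table~\ref{tab}).

\paragraph{Fast rates from curvature:}
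\citet{zhang20} prove linear convergence for strongly concave utilities with exact gradients. \citet{FHH} prove $\tO(\epsilon^{-1})$ under hidden strong convexity. They assume unbiased stochastic gradients and an invertible reparameterization onto a convex set, neither of which is available here. Fast rates are also known for policy regularizers \citep{lan23}, regularized adversarial imitation \citep{zhou26}, and trajectory entropy \citep{tiapkin23}; the last paper obtains $\tO(\epsilon^{-2})$ for visitation entropy. For Fisher-non-degenerate policies, \citet{ding22} and \citet{fatkhullin23} bound the gap by the first power of the gradient norm, and \citet{tiapkin25} use the same policy conditions for KL-regularized preference objectives. Lemma~\ref{l:PL} is a Polyak--\L ojasiewicz version \citep{karimi16} of that bound for occupancy utilities.

\paragraph{Debiasing and stochastic optimization:}
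Correcting a plug-in estimate by balanced residuals is an established method in semiparametric statistics \citep{athey18,kallus18,hirshberg21,CNS22}. Our sign rule is an approachability argument in the style of \citet{blackwell56}, and is related to herding \citep{welling09}. We combine these ideas to correct a nonlinear dual critic. We also use geometrically growing batches \citep{friedlander12}, weighted averaging \citep{lacoste12}, and median selection \citep{NY83,hsu16}.

\section{Problem Setup}

Consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,\rho,\gamma)$ on compact metric spaces. Write $x=(s,a)$ and $H=(1-\gamma)^{-1}$. The policies $\pi_\theta$, $\theta\in\bR^d$, have differentiable densities with a common support, and scores $u_\theta=\nabla_\theta\log\pi_\theta$. Their occupancies are $\lambda_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_\theta}(x_t\in\cdot)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm.

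Suppose that $J$ attains its maximum $F^*$ at $\theta^*$. Given the initial parameter $\theta_0$, define
\[
\gap(\theta)=F^*-J(\theta),\qquad \Theta=\{\theta:\gap(\theta)\le\Delta\},
\]
where $\Delta\in[\gap(\theta_0),\infty]$ is fixed. For the smallest choice of $\Delta$, the set $\Theta$ consists of the policies that are at least as good as the initial one. The algorithm does not use $\Delta$.

\begin{assump}[Concavity and Differentiability]\label{a:utility}
$F$ is concave on a convex set containing the occupancies, and $J$ is differentiable. For $\theta\in\Theta$, $F$ has a functional derivative $r_\theta$ at $\lambda_\theta$, with $\|r_\theta\|_\infty\le\Rm$, and $\nabla J(\theta)=\nabla_\vartheta\int r_\theta\,d\lambda_\vartheta|_{\vartheta=\theta}$.
\end{assump}

Concavity gives
\begin{equation}\label{e:concave}
\gap(\theta)\le\int r_\theta\,d(\lambda_{\theta^*}-\lambda_\theta)\le2\Rm\qquad(\theta\in\Theta).
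\end{equation}

\subsection{Policy Gradient}

A \emph{rollout} draws $N$ with $\mathbb P(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$, runs $\pi_\theta$ from $\rho$ for $N$ transitions, and returns
\[
Y=x_N,\qquad S=\sum_{t=0}^Nu_\theta(x_t).
\]
It uses fewer than $H$ transitions in expectation, and $Y\sim\lambda_\theta$. Put $\cQ_\theta(v)=\E[v(Y)S]$. By Lemma~\ref{l:rollout}, $\nabla J(\theta)=\cQ_\theta(r_\theta)$ on $\Theta$.

Let $A_\theta$ be the advantage function of $\pi_\theta$ for the fixed reward $r_\theta$. The performance-difference identity \citep{kakade02} states that
\begin{equation}\label{e:PD}
\int r_\theta\,d(\lambda_{\theta^*}-\lambda_\theta)=\E_{\lambda_{\theta^*}}A_\theta .
\end{equation}
Let $\mathcal I(\theta)=\E_{\lambda_\theta}[u_\theta u_\theta^\top]$ and $w^*(\theta)=\mathcal I(\theta)^{-1}\nabla J(\theta)$. By the policy-gradient theorem, $w^*(\theta)$ is the coefficient in the $L_2(\lambda_\theta)$ regression of $A_\theta$ on $u_\theta$. We use it only in the analysis.

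\subsection{Dual Representation}

Fix a concave functional $\Psi$ on bounded measurable functions such that, for $\theta\in\Theta$,
\begin{equation}\label{e:dual}
J(\theta)=\min_r\cE_\theta(r)=\cE_\theta(r_\theta),\qquad\text{where}\quad\cE_\theta(r)=\int r\,d\lambda_\theta-\Psi(r).
\end{equation}
Such a functional exists under Assumption~\ref{a:utility} \citep[Proposition~1]{NA26}. Fix also a reference measure $\nu$ of total mass $\nu_0\in(0,\infty)$, with $L_2$ inner product $\ip\cdot\cdot_\nu$. Differentiability of $\Psi$ at $r$ means that some $\nabla\Psi(r)\in L_2(\nu)$ satisfies $\frac d{dt}\Psi(r+tv)|_{t=0}=\ip{\nabla\Psi(r)}v_\nu$ for every bounded measurable $v$.

\subsection{Neural Critic}

The critic $r(x,\zeta)$ is a network of width $m$. Its weights lie in the closed ball $\Omega\subset\bR^{D_m}$ of radius $R$ around the initialization $\zeta_0$. Define
\[
g_0(x)=\nabla_\zeta r(x,\zeta_0),\quad \rl(x,\zeta)=r(x,\zeta_0)+g_0(x)^\top(\zeta-\zeta_0),\quad \cF=\{\rl(\cdot,\zeta):\zeta\in\Omega\}.
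\]
We use only the local bounds of \citet{NA26}: for all $x$ and all $\zeta\in\Omega$,
\begin{equation}\label{e:ntk}
|r(x,\zeta_0)|\le C_0,\qquad\|g_0(x)\|\le C_\phi,\qquad|r(x,\zeta)-\rl(x,\zeta)|\le\eta_m .
\end{equation}
Functions in $\cF$ are thus bounded by $C_r=C_0+C_\phi R$. As in that paper, a dual oracle returns, at any $\zeta\in\Omega$, a fresh random vector with
\begin{equation}\label{e:oracle}
\E Z_\Psi(\zeta)=\int g_0\,\nabla\Psi(r(\cdot,\zeta))\,d\nu,\qquad \E\|Z_\Psi(\zeta)\|^2\le S_\Psi^2 .
\end{equation}

The Gram matrix $G=\int g_0g_0^\top d\nu\ne0$ may be singular. Let $\kappa$ be its smallest \emph{nonzero} eigenvalue. We have $g_0(x)\in\range G$ for $\nu$-almost every $x$, and we take $Z_\Psi\in\range G$ as well. This is automatic if $G$ is invertible, and for the oracles in Appendix~\ref{app:examples}. Otherwise it is arranged by an orthogonal projection, which preserves \eqref{e:oracle}.

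\section{Algorithm}

Algorithm~\ref{alg} takes a small number of gradient steps with growing batches. It skips a step when the estimated gradient is small compared with the current statistical tolerance. This gate keeps the iterates in $\Theta$ even while the batches are small. The algorithm has a \emph{plug-in} version and a \emph{balanced} version.

\begin{algorithm}[h]
\caption{Gated Dual Actor-Critic}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0$, $K$, $L$, and $(\tau_k,n_k,M_k)_{k<K}$
\For{$k=0,\dots,K-1$}
\For{$l=1,\dots,M_k$, independently}
\State Train a critic $\widehat r$ by \eqref{e:critic} on $n_k$ rollouts of $\pi_{\theta_k}$
\State Compute $\widehat g^{(l)}$ by \eqref{e:plugin} or \eqref{e:balanced} on $n_k$ further rollouts
\EndFor
\State For each $l$, find the least radius of a closed ball around $\widehat g^{(l)}$ containing over half the estimates
\State Let $\widetilde g_k$ be an estimate for which this radius is smallest
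\State $\theta_{k+1}=\theta_k+(2L)^{-1}\,\widetilde g_k\,\mathbf 1\{\|\widetilde g_k\|\ge4\tau_k\}$
\EndFor
\State \Return $\theta_K$
\end{algorithmic}
\end{algorithm}

\subsection{Critic Estimator}

Fix the policy and a batch size $n$, and let $V=C_\phi+S_\Psi$. Starting from $\zeta_1=\zeta_0$, use independent rollouts and oracle calls to compute
\begin{equation}\label{e:critic}
\zeta_{i+1}=\Pi_\Omega\big(\zeta_i-\beta_i[g_0(Y_i)-Z_\Psi(\zeta_i)]\big),\qquad
\widehat r=\rl\Big(\cdot,\sum_{i=1}^n\varrho_i\zeta_i\Big).
\end{equation}
The plug-in version uses $\beta_i=4/[\mu_c\kappa(i+1)]$ and $\varrho_i=2i/[n(n+1)]$, with $\mu_c$ from Assumption~\ref{a:dual}. The balanced version uses $\beta_i=R/(V\sqrt n)$ and $\varrho_i=1/n$. In both, the actor receives the linearized network.

\subsection{Gradient Estimator}

Take fresh rollouts $(Y_i,S_i)_{i\le n}$. The plug-in estimator is
\begin{equation}\label{e:plugin}
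\widehat g=\frac1n\sum_{i=1}^n\widehat r(Y_i)S_i .
\end{equation}

The balanced estimator applies when $\Psi(r)=\int\psi(x,r(x))\,d\nu(x)$. Primes denote derivatives in the second argument of $\psi$. The estimator has a weight bound $W$ and a cutoff $B$, and we write $S_i^B=S_i\mathbf 1\{N_i<B\}$. Draw independent $X_i\sim\nu/\nu_0$. Starting from $U_1=0\in\bR^{D_m\times d}$, with the convention $0/0=0$, set
\begin{equation}\label{e:sign}
w_i(x)=W\frac{U_i^\top g_0(x)}{\|U_i^\top g_0(x)\|},\qquad
U_{i+1}=U_i+g_0(Y_i)(S_i^B)^\top-\nu_0\,g_0(X_i)w_i(X_i)^\top .
\end{equation}
With $\alpha_i(x)=w_i(x)/\psi''(x,\widehat r(x))$, return
\begin{equation}\label{e:balanced}
\widehat g=\frac1n\sum_{i=1}^n\Big[\widehat r(Y_i)S_i+\alpha_i(Y_i)-\nu_0\,\psi'(X_i,\widehat r(X_i))\,\alpha_i(X_i)\Big].
\end{equation}
The correction has mean zero when $\widehat r=r_\theta$. It takes one pass over the data and inverts no matrix.

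\section{Assumptions and Main Result}

\begin{assump}[Score Function]\label{a:score}
For all $x$ and all $\theta,\theta'$ in an open set containing $\Theta$, we have $\|u_\theta(x)\|\le G_1$ and $\|u_\theta(x)-u_{\theta'}(x)\|\le G_2\|\theta-\theta'\|$.
\end{assump}

\begin{assump}[Fisher Non-Degeneracy and Transferred Compatibility]\label{a:fisher}
For $\theta\in\Theta$, we have $\mathcal I(\theta)\succeq\mu_FI_d$ with $\mu_F>0$, and $\|A_\theta-u_\theta^\top w^*(\theta)\|_{\lambda_{\theta^*}}^2\le\eb$.
\end{assump}

\begin{assump}[Dual Stability]\label{a:dual}
There is a convex set $\cC$ of bounded functions on which $\Psi$ is differentiable, $\mu_c$-strongly concave and $L_c$-smooth in $L_2(\nu)$, and which contains
\textup{(i)} $\cF$ and every $r(\cdot,\zeta)$ with $\zeta\in\Omega$, and
\textup{(ii)} every $r_\theta$ with $\theta\in\Theta$.
\end{assump}

The next assumption is used only for the balanced version.

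\begin{assump}[Smooth Separable Dual]\label{a:sep}
We can sample from $\nu/\nu_0$, and $\Psi(r)=\int\psi(x,r(x))\,d\nu$ for a known $\psi$, with $\nabla\Psi(r)=\psi'(\cdot,r)$ on $\cC$. The functions in $\cC$ take values in an interval $I$ on which, for every $x$, we have $|\psi'|\le\bar p$, $\psi''\le-\mu_c$, and $\psi''$ is $L_\psi$-Lipschitz.
\end{assump}

Let $\bar r_\theta$ minimize $\cE_\theta$ over $\cF$. It exists by compactness of $\Omega$, and is unique up to $\nu$-null sets. The critic approximation errors are
\[
\ea=\sup_{\theta\in\Theta}\|r_\theta-\bar r_\theta\|_{\lambda_\theta}^2,\qquad
\en=\sup_{\theta\in\Theta}\|r_\theta-\bar r_\theta\|_\nu^2 .
\]
By Assumption~\ref{a:dual}(ii), we may differentiate \eqref{e:dual} at its minimizer in every bounded direction. This shows that $\lambda_\theta\ll\nu$ and
\begin{equation}\label{e:density}
p_\theta:=d\lambda_\theta/d\nu=\nabla\Psi(r_\theta)\qquad(\theta\in\Theta).
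\end{equation}
With $\underline p=\operatorname{ess\,inf}_\nu p_{\theta^*}$, define
\[
\sigma=\frac{\mu_c}{L_c^2},\qquad\Gamma=\frac{\nu_0G_1^2}{\sigma\mu_F^2},\qquad
\ep=\min\Big\{\sqrt{\eb},\ \frac{\eb}{\sigma\underline p}\Big\}.
\]
The second entry of the minimum is omitted if $\underline p=0$.

\paragraph{Discussion of assumptions.}
Assumptions~\ref{a:utility}--\ref{a:fisher} and \ref{a:dual}(i) are conditions of \citet{NA26}, here required on $\Theta$. We do not need their initial-KL and Gram assumptions. Clause~\ref{a:dual}(ii) is not a hypothesis of their Theorem~1, although it is a hypothesis of their Proposition~4, which bounds $\ea$. It is automatic when the pseudo-rewards belong to $\cF$. Appendix~\ref{app:examples} verifies this clause and Assumption~\ref{a:sep} for all four of their utilities, under their range conditions. The errors $\ea$ and $\en$ agree up to constants when the densities are bounded above and below, as in their entropy and KL examples.

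\citet{NA26} impose the policy conditions along the random path of their algorithm. It is natural to try to secure this by assuming the conditions for every parameter, but doing so leaves nothing to learn.

\begin{prop}[Global conditions are degenerate]\label{p:global}
If Assumptions~\ref{a:utility}--\ref{a:fisher} hold with $\Theta=\bR^d$, then $\gap(\theta)\le\sqrt{\eb}$ for every $\theta$.
\end{prop}

The proof is in Appendix~\ref{app:lower}. On a superlevel set there is no such degeneracy, as Theorem~\ref{t:lower} shows.

We now fix the parameters. Let $\chi=C_\phi^2/\kappa$ in the plug-in version and $\chi=\bar p$ in the balanced version. Let $s_*$ be the noise constant in \eqref{e:sa} or \eqref{e:sb}, respectively. With $j=K-k$, set
\begin{equation}\label{e:param}
\begin{gathered}
L=H\Big[\frac{\chi G_1^2}{\mu_c}+C_r(G_1^2+G_2)\Big],\quad
c=\min\Big\{\frac12,\frac1{18L\Gamma}\Big\},\quad
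K=\Big\lceil\frac1c\log\Big(1+\frac{4\Rm}\epsilon\Big)\Big\rceil,\\
\tau_k^2=\frac{\epsilon}{100\,\Gamma(1-c)^{j-1}},\qquad
n_k=\Big\lceil\frac{144s_*^2}{\tau_k^2}\Big\rceil,\qquad
M_k=\Big\lceil8\log\frac{2j^2}\delta\Big\rceil .
\end{gathered}
\end{equation}
These choices require no knowledge of $\eb$, $\ea$, $\en$ or $\eta_m$.

Throughout, $C$ denotes a constant that depends only on
\[
\Rm,\ G_1,\ G_2,\ \mu_F,\ \mu_c,\ L_c,\ S_\Psi,\ \nu_0,\ C_0,\ C_\phi,\ R,
\]
together with $\kappa$ for the plug-in version, or $(\bar p,L_\psi)$ for the balanced version. In the balanced version it is therefore independent of $G$, $m$, $D_m$ and $d$.

\begin{theorem}[Fast global convergence]\label{t:main}
Suppose that \eqref{e:ntk}, \eqref{e:oracle} and Assumptions~\ref{a:utility}--\ref{a:dual} hold. Let $\epsilon,\delta\in(0,1/2]$, and run Algorithm~\ref{alg} with \eqref{e:param}, so that $K\le CH\log(1/\epsilon)$. Each bound below holds with probability at least $1-\delta$, provided that its right side is at most $\Delta$. \textup(Otherwise $\theta_0$ already satisfies it.\textup)
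\begin{enumerate}
\item[\textup{(a)}] The plug-in version uses at most $CH^2\epsilon^{-1}\log(H/\delta)$ rollouts and oracle calls, and
\[
F^*-F(\lambda_{\theta_K})\le\ep+CH(\ea+\eta_m^2)+\epsilon .
\]
\item[\textup{(b)}] Suppose also that Assumption~\ref{a:sep} holds, and let $\ell=\log(H/\epsilon)$. The balanced version, with $B$ from \eqref{e:B} and $W=G_1\bar pB$, uses at most $CH^3\ell^2\epsilon^{-1}\log(H/\delta)$ rollouts, oracle calls and reference draws, and
\[
F^*-F(\lambda_{\theta_K})\le\ep+CH^2\ell^2(\en+\eta_m^4)+\epsilon .
\]
If the law of $x_t$ is at most $\bar p\,\nu$ for every $t$ and every $\theta\in\Theta$, then $B=\infty$ and $W=G_1\bar pH$ give both bounds with $\ell$ replaced by $1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sample Complexity]
Part~(a) uses $\cO(H^3\epsilon^{-1}\log(H/\delta))$ expected transitions, compared with $\tO(H^3\epsilon^{-2})$ for \eqref{e:source}. Both critic terms in the floor are squared, and so is the policy term when $\underline p>0$. If $\gap$ is bounded, the choice $\delta=\epsilon$ gives an expected gap of $\cO(T^{-1}\log T)$ above the floor with $T$ expected transitions.
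\end{remark}

\begin{remark}[Wide Networks]
Suppose that the listed constants are uniform in $m$ and that $\eta_m=\cO(m^{-1/2})$, as under the Hessian bound of \citet{NA26}. The linearization term in part~(b) is then $\tO(m^{-2})$. A width of order $\epsilon^{-1/2}$, up to logarithms, makes it at most $\epsilon$, and a larger width costs no additional samples.
\end{remark}

For the lower bounds, an algorithm may adaptively sample the transition kernel at any state-action pairs before returning a parameter $\widehat\theta$. Let $T$ be the larger of its expected numbers of samples on the two instances. In both parts, $\gamma=1/2$, $\Delta=\gap(\theta_0)$, $G\succeq I$, and the constants listed before Theorem~\ref{t:main} are absolute.

\begin{theorem}[Lower bounds]\label{t:lower}
Let $0<\epsilon\le10^{-4}$ and $0<\delta<1/4$.
\begin{enumerate}
\item[\textup{(a)}] There are two instances, differing only in their transition kernels, that satisfy Assumptions~\ref{a:utility}--\ref{a:sep} with $\eb=\ea=\en=\eta_m=0$ and have the following property. Any algorithm achieving $\gap(\widehat\theta)\le\epsilon$ with probability $1-\delta$ on both has $T\ge\log(1/(4\delta))/(2890\,\epsilon)$.
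\item[\textup{(b)}] For each $C_*>0$ there are two instances, differing only in their transition kernels, that satisfy Assumptions~\ref{a:utility}--\ref{a:fisher} and \ref{a:dual}\textup{(i)} with $\eta_m=0$ and have the following property. Any algorithm achieving $\gap(\widehat\theta)\le\sqrt{\eb}+C_*\sqrt{\ea}+\epsilon$ with probability $1-\delta$ on both has $T\ge\log(1/(4\delta))/(1000\,\epsilon^2)$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{t:main} is optimal in $\epsilon$ and $\delta$, apart from the factor $\ell^2$ in part~(b), and it fails without clause~\ref{a:dual}(ii). We do not claim optimality in $H$ or in the regularity constants.

\section{Proof Outline}

The proof of Theorem~\ref{t:main} has four steps. Its hypotheses are in force throughout this section, including Assumption~\ref{a:sep} for the balanced version. Put
\[
\Sigma=G_1\sqrt H,\qquad\omega=\sqrt{\nu_0}\,L_c\eta_m/\mu_c,\qquad h(\theta)=\cQ_\theta(\bar r_\theta).
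\]
The vector $h(\theta)$ is the policy gradient for the limiting critic, and is the target of both estimators.

\paragraph{Step 1. Geometry of the Objective:}
Appendix~\ref{app:geometry} shows that the squared gradient controls the gap, and that $h$ is a Lipschitz approximation of the gradient.

\begin{lemma}[Optimality Gap]\label{l:PL}
For $\theta\in\Theta$, we have $\gap(\theta)\le\ep+\Gamma\|\nabla J(\theta)\|^2$.
\end{lemma}

\begin{lemma}[Surrogate Gradient]\label{l:smooth}
On $\Theta$, we have $\|h-\nabla J\|\le\Sigma\sqrt{\ea}$. If the segment $[\theta,\theta']$ lies in $\Theta$, then $\|h(\theta)-h(\theta')\|\le L\|\theta-\theta'\|$.
\end{lemma}

\paragraph{Step 2. Dual-Critic Analysis:}
We measure the critic error in function space, where the dual objective is strongly convex whatever the spectrum of $G$. The proof is in Appendix~\ref{app:critic}.

\begin{lemma}[Critic Bounds]\label{l:critic}
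For $\theta\in\Theta$ and $n\ge1$,
\[
\E\|\widehat r-\bar r_\theta\|_\nu^2\le
\begin{cases}
2\omega^2+16V^2/(\mu_c^2\kappa n)&\text{in the plug-in version},\\
\omega^2+2RV/(\mu_c\sqrt n)&\text{in the balanced version}.
\end{cases}
\]
\end{lemma}

\paragraph{Step 3. Gradient Analysis:}
The second critic bound is free of $\kappa$ but converges slowly. Balancing makes this \emph{squared} error, rather than its square root, enter the gradient error. The weight bound must satisfy
\begin{equation}\label{e:dom}
\E\big[f(Y)\|S^B\|\big]\le W\int f\,d\nu\qquad\text{for all measurable }f\ge0 .
\end{equation}
This holds for $W=G_1\bar pB$, because $\|S^B\|\le G_1B$ and $p_\theta\le\bar p$ by \eqref{e:density}. If each $x_t$ has law at most $\bar p\,\nu$, it holds for $B=\infty$ and $W=G_1\bar pH$, by conditioning on $N$ and using $\E(N+1)=H$.

\begin{lemma}[Gradient Bounds]\label{l:grad}
For $\theta\in\Theta$ and $n\ge1$, we have $\E\|\widehat g-h(\theta)\|\le b_*+s_*/\sqrt n$. For the plug-in estimator, $b_*\le C\sqrt H\eta_m$ and $s_*\le C\sqrt H$. For the balanced estimator, under \eqref{e:dom},
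\[
b_*\le C\big[W(\sqrt{\en}+\eta_m^2)+\sqrt H\gamma^{B/2}\big],\qquad s_*\le C(\sqrt H+W).
\]
\end{lemma}

Appendix~\ref{app:grad} gives the proof and the explicit values of $b_*$ and $s_*$.

\paragraph{Step 4. Contraction Inside the Superlevel Set:}
Define the total bias, the floor, and the excess gap by
\[
b=\Sigma\sqrt{\ea}+12b_*,\qquad\mathfrak f=\ep+64\Gamma b^2,\qquad\mathfrak e(\theta)=\max\{\gap(\theta)-\mathfrak f,0\}.
\]

\begin{lemma}[Gated Step]\label{l:step}
Suppose that $\mathfrak f<\Delta$, $\theta\in\Theta$, $\tau>0$ and $\|g-h(\theta)\|\le\tau+12b_*$. Then $\theta^+=\theta+(2L)^{-1}g\,\mathbf 1\{\|g\|\ge4\tau\}$ lies in $\Theta$, and
\[
\mathfrak e(\theta^+)\le\max\{(1-c)\,\mathfrak e(\theta),\ 50\Gamma\tau^2\}.
\]
\end{lemma}

The tolerances in \eqref{e:param} decrease at the rate of this contraction. The batch sizes therefore grow geometrically up to order $\epsilon^{-1}$, and their sum has the same order. Appendix~\ref{app:main} completes the argument.

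\appendix

\section{Optimality Gap: Proofs of Lemmas~\ref{l:PL} and~\ref{l:smooth}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{l:PL}]
Let $y=\|p_{\theta^*}-p_\theta\|_\nu$. Both $r_\theta$ and $r_{\theta^*}$ lie in $\cC$, so \eqref{e:density} and smoothness give $y\le L_c\|r_{\theta^*}-r_\theta\|_\nu$. The functional $\cE_{\theta^*}$ is $\mu_c$-strongly convex on $\cC$, and its gradient vanishes at $r_{\theta^*}$. By \eqref{e:dual},
\[
J(\theta)+\int r_\theta\,d(\lambda_{\theta^*}-\lambda_\theta)=\cE_{\theta^*}(r_\theta)\ge F^*+\frac{\mu_c}2\|r_\theta-r_{\theta^*}\|_\nu^2\ge F^*+\frac\sigma2y^2 .
\]
Write $A_\theta=u_\theta^\top w^*(\theta)+e$. Together with \eqref{e:PD}, this yields
\begin{equation}\label{e:split}
\gap(\theta)\le\Big(\E_{\lambda_{\theta^*}}[u_\theta^\top w^*(\theta)]-\frac\sigma4y^2\Big)+\Big(\E_{\lambda_{\theta^*}}e-\frac\sigma4y^2\Big).
\end{equation}
The score and the advantage have mean zero under $\lambda_\theta$, and hence so does $e$. In particular,
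\[
\E_{\lambda_{\theta^*}}[u_\theta^\top w^*(\theta)]=\ip{u_\theta^\top w^*(\theta)}{p_{\theta^*}-p_\theta}_\nu\le\frac{\sqrt{\nu_0}\,G_1}{\mu_F}\|\nabla J(\theta)\|\,y .
\]
Since $ty-\sigma y^2/4\le t^2/\sigma$ for every $t$, the first term of \eqref{e:split} is at most $\Gamma\|\nabla J(\theta)\|^2$.

The second term is at most $\|e\|_{\lambda_{\theta^*}}\le\sqrt{\eb}$. If $\underline p>0$, then $\E_{\lambda_{\theta^*}}e=\ip e{p_{\theta^*}-p_\theta}_\nu\le(\eb/\underline p)^{1/2}y$. In that case the second term is also at most $\eb/(\sigma\underline p)$.
\end{proof}

We record three facts for the remaining proofs. For $\theta\in\Theta$, optimality of $\bar r_\theta$ over the convex set $\cF$ and strong concavity give
\begin{align}
\ip{p_\theta-\nabla\Psi(\bar r_\theta)}{r-\bar r_\theta}_\nu&\ge0&&(r\in\cF),\label{e:VI}\\
\ip{\nabla\Psi(r')-\nabla\Psi(r)}{r-r'}_\nu&\ge\mu_c\|r-r'\|_\nu^2&&(r,r'\in\cC).\label{e:mono}
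\end{align}
Moreover, every function of the form $v=g_0^\top\xi$ satisfies
\begin{equation}\label{e:chi}
\|v\|_{\lambda_\theta}^2\le\chi\|v\|_\nu^2 .
\end{equation}
For $\chi=\bar p$, this follows from $p_\theta\le\bar p$. For $\chi=C_\phi^2/\kappa$, project $\xi$ onto $\range G$. This changes $v$ only on a $\nu$-null set, which is also $\lambda_\theta$-null. Then $\|v\|_{\lambda_\theta}^2\le C_\phi^2\|\xi\|^2\le C_\phi^2\,\xi^\top G\xi/\kappa=\chi\|v\|_\nu^2$.

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
The first claim follows from $h(\theta)-\nabla J(\theta)=\cQ_\theta(\bar r_\theta-r_\theta)$ and Lemma~\ref{l:rollout}.

For the second, put $v=\bar r_\theta-\bar r_{\theta'}$ and $\vartheta_t=\theta+t(\theta'-\theta)$. Add the inequalities \eqref{e:VI} at $\theta$ and $\theta'$, each tested at the other minimizer. Using \eqref{e:mono}, Lemma~\ref{l:rollout} and \eqref{e:chi}, we get
\[
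\mu_c\|v\|_\nu^2\le\int v\,d(\lambda_{\theta'}-\lambda_\theta)=\int_0^1\cQ_{\vartheta_t}(v)^\top(\theta'-\theta)\,dt\le\Sigma\sqrt\chi\,\|v\|_\nu\|\theta'-\theta\| .
\]
Thus $\|\cQ_\theta(v)\|\le\Sigma\sqrt\chi\|v\|_\nu\le\Sigma^2\chi\|\theta'-\theta\|/\mu_c$. Finally,
\[
h(\theta)-h(\theta')=\cQ_\theta(v)+\big[\cQ_\theta(\bar r_{\theta'})-\cQ_{\theta'}(\bar r_{\theta'})\big],
\]
and Lemma~\ref{l:rollout} bounds the norm of the bracket by $C_rH(G_1^2+G_2)\|\theta'-\theta\|$.
\end{proof}

\section{Dual Critic Analysis: Proof of Lemma~\ref{l:critic}}\label{app:critic}

Write $\bar r=\bar r_\theta=\rl(\cdot,\bar\zeta)$. We may choose $\bar\zeta-\zeta_0\in\range G$, because projecting this vector keeps $\bar\zeta$ in $\Omega$ and preserves $\bar r$ almost everywhere. Let $r_i=\rl(\cdot,\zeta_i)$ and $\widehat v_i=g_0(Y_i)-Z_\Psi(\zeta_i)$, and let $\E_i$ condition on the past before step $i$. Then $\E_i\|\widehat v_i\|^2\le V^2$, and
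\begin{align*}
(\zeta_i-\bar\zeta)^\top\E_i\widehat v_i
&=\ip{p_\theta-\nabla\Psi(\bar r)}{r_i-\bar r}_\nu+\ip{\nabla\Psi(\bar r)-\nabla\Psi(r_i)}{r_i-\bar r}_\nu\\
&\qquad+\ip{\nabla\Psi(r_i)-\nabla\Psi(r(\cdot,\zeta_i))}{r_i-\bar r}_\nu\\
&\ge\mu_c\|r_i-\bar r\|_\nu^2-\mu_c\omega\|r_i-\bar r\|_\nu
\ \ge\ \frac{\mu_c}2\big(\|r_i-\bar r\|_\nu^2-\omega^2\big).
\end{align*}
Here the three terms are bounded by \eqref{e:VI}, by \eqref{e:mono}, and by smoothness with \eqref{e:ntk}, respectively. Set $d_i=\E\|\zeta_i-\bar\zeta\|^2$ and $y_i=\E\|r_i-\bar r\|_\nu^2$. Since projection is nonexpansive,
\begin{equation}\label{e:rec}
d_{i+1}\le d_i-\beta_i\mu_c(y_i-\omega^2)+\beta_i^2V^2 .
\end{equation}
By convexity, $\E\|\widehat r-\bar r\|_\nu^2\le\sum_i\varrho_iy_i$, so it suffices to bound this sum.

In the balanced version, $\beta_i=\beta=R/(V\sqrt n)$. Summing \eqref{e:rec} and using $d_1\le R^2$ gives
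\[
\frac1n\sum_{i=1}^ny_i\le\omega^2+\frac{R^2}{\beta\mu_cn}+\frac{\beta V^2}{\mu_c}=\omega^2+\frac{2RV}{\mu_c\sqrt n}.
\]

In the plug-in version, note that $\widehat v_i\in\range G$ almost surely and that $\Pi_\Omega$ acts radially around $\zeta_0$. Hence $\zeta_i-\bar\zeta\in\range G$, and so $y_i\ge\kappa d_i$. Apply this inequality to half of $y_i$ in \eqref{e:rec}, and multiply by $i(i+1)$:
\[
\frac{2i}\kappa(y_i-2\omega^2)\le i(i-1)d_i-i(i+1)d_{i+1}+\frac{16V^2}{\mu_c^2\kappa^2}.
\]
Summing over $i\le n$ gives $\sum_i\varrho_iy_i\le2\omega^2+16V^2/[\mu_c^2\kappa(n+1)]$. \qed

\section{Gradient Analysis: Proof of Lemma~\ref{l:grad}}\label{app:grad}

Fix $\theta\in\Theta$, write $\cQ=\cQ_\theta$, and let $v=\bar r_\theta-\widehat r$. Then $v=g_0^\top\xi$ with $\|\xi\|\le2R$, and $h(\theta)=\cQ(\widehat r)+\cQ(v)$.

\paragraph{The plug-in estimator.}
Given $\widehat r$, the summands in \eqref{e:plugin} are independent, with mean $\cQ(\widehat r)$ and second moment at most $C_r^2\Sigma^2$. Also $\|\cQ(v)\|\le\Sigma\sqrt\chi\|v\|_\nu$, by Lemma~\ref{l:rollout} and \eqref{e:chi}. Lemma~\ref{l:critic} proves the claim with
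\begin{equation}\label{e:sa}
b_*=\Sigma\sqrt{2\chi}\,\omega,\qquad s_*=\Sigma\Big(C_r+\frac{4V\sqrt\chi}{\mu_c\sqrt\kappa}\Big).
\end{equation}

\paragraph{The sign rule balances the features.}
We turn to the balanced estimator. Let $\E_i$ condition on $\widehat r$ and on the samples before step $i$ of \eqref{e:sign}, which determine the function $w_i$. Put $\Xi_i=U_{i+1}-U_i$ and $D=C_\phi(\Sigma+\nu_0W)$. Then $\E_i\|\Xi_i\|^2\le D^2$. For $f_i(x)=\|U_i^\top g_0(x)\|$, the definition of $w_i$ gives $g_0(x)^\top U_iw_i(x)=Wf_i(x)$. Hence, by \eqref{e:dom},
\[
\E_i\operatorname{tr}(U_i^\top\Xi_i)\le\E_i\big[f_i(Y_i)\|S_i^B\|\big]-W\int f_i\,d\nu\le0 .
\]
Expanding $\|U_i+\Xi_i\|^2$ and summing shows that $\E\|U_{n+1}\|^2\le nD^2$. The martingale $\sum_{i\le n}(\Xi_i-\E_i\Xi_i)$ also has second moment at most $nD^2$. With $\bar w=n^{-1}\sum_iw_i$, the matrix
\[
\Lambda:=\frac1n\sum_{i=1}^n\E_i\Xi_i=\E\big[g_0(Y)(S^B)^\top\big]-\int g_0\bar w^\top d\nu
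\]
therefore satisfies $\E\|\Lambda\|\le2D/\sqrt n$.

For a deterministic function $f$, define $\cQ^B(f)=\E[f(Y)S^B]$. The identity $\cQ^B(v)-\int v\bar w\,d\nu=\Lambda^\top\xi$ holds for every realization of the data. Consequently,
\begin{equation}\label{e:bal}
\E\Big\|\int v\bar w\,d\nu-\cQ^B(v)\Big\|\le\frac{4RD}{\sqrt n}.
\end{equation}

\paragraph{The first-order critic error cancels.}
Let $T_i$ be the $i$th summand in \eqref{e:balanced}. Since $\|\alpha_i(x)\|\le W/\mu_c$, we have $\E_i\|T_i\|^2\le D_1^2$, where $D_1=C_r\Sigma+W(1+\nu_0\bar p)/\mu_c$. Orthogonality of martingale differences gives
\begin{equation}\label{e:mart}
\E\Big\|\widehat g-\frac1n\sum_{i=1}^n\E_iT_i\Big\|\le\frac{D_1}{\sqrt n}.
\end{equation}
By \eqref{e:density}, $Y_i$ has density $\psi'(\cdot,r_\theta)$. Thus
\[
\E_iT_i=\cQ(\widehat r)+\int w_i\,\frac{\psi'(\cdot,r_\theta)-\psi'(\cdot,\widehat r)}{\psi''(\cdot,\widehat r)}\,d\nu .
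\]
By Taylor's formula on $I$, the fraction equals $r_\theta-\widehat r+\Upsilon$, where
\[
|\Upsilon|\le\frac{L_\psi}{2\mu_c}(r_\theta-\widehat r)^2\le\frac{L_\psi}{\mu_c}\big[(r_\theta-\bar r_\theta)^2+v^2\big].
\]
Averaging over $i$ and subtracting $h(\theta)$, we obtain
\[
\frac1n\sum_{i=1}^n\E_iT_i-h(\theta)
=\Big[\int v\bar w\,d\nu-\cQ^B(v)\Big]+\big[\cQ^B(v)-\cQ(v)\big]+\int(r_\theta-\bar r_\theta)\bar w\,d\nu+\int\Upsilon\bar w\,d\nu .
\]
The first term is controlled by \eqref{e:bal}. Since $\mathbb P(N\ge B)=\gamma^B$, Cauchy--Schwarz bounds the norm of the second by $2RC_\phi\Sigma\gamma^{B/2}$. Since $\|\bar w(x)\|\le W$ for every $x$, the third has norm at most $W\sqrt{\nu_0\en}$, and the fourth has norm at most $(WL_\psi/\mu_c)(\en+\|v\|_\nu^2)$.

Taking expectations and using \eqref{e:mart} and Lemma~\ref{l:critic} proves the claim with
\begin{equation}\label{e:sb}
\begin{aligned}
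b_*&=2RC_\phi\Sigma\gamma^{B/2}+W\sqrt{\nu_0\en}+\frac{WL_\psi}{\mu_c}(\en+\omega^2),\\
s_*&=D_1+4RD+\frac{2WL_\psi RV}{\mu_c^2}.
\end{aligned}
\end{equation}
The stated bound on $b_*$ follows because $\en\le\nu_0(\Rm+C_r)^2$, so that $\en\le C\sqrt{\en}$. \qed

\section{Proofs of Lemma~\ref{l:step} and Theorem~\ref{t:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Let $\vartheta_t=\theta+tg$ for $t\ge0$. Whenever $[\theta,\vartheta_t]\subset\Theta$, Lemma~\ref{l:smooth} gives
\begin{equation}\label{e:along}
\|\nabla J(\vartheta_t)-g\|\le\tau+b+Lt\|g\| .
\end{equation}
Let $t_*$ be the largest $t\in[0,1/(2L)]$ with $[\theta,\vartheta_t]\subset\Theta$. It exists because $\Theta$ is closed.

\emph{Case 1: $\|g\|<4\tau$.} Here $\theta^+=\theta$ and $\|\nabla J(\theta)\|\le5\tau+b$. Lemma~\ref{l:PL} gives $\gap(\theta)\le\ep+2\Gamma b^2+50\Gamma\tau^2$. Thus $\mathfrak e(\theta^+)\le50\Gamma\tau^2$.

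\emph{Case 2: $4\tau\le\|g\|<4b$.} By \eqref{e:along}, $\|\nabla J(\vartheta_{t_*})\|\le\frac32\|g\|+\tau+b\le8b$. Lemma~\ref{l:PL} gives $\gap(\vartheta_{t_*})\le\mathfrak f<\Delta$, so $\vartheta_{t_*}$ is an interior point of $\Theta$. This forces $t_*=1/(2L)$. Hence $\theta^+\in\Theta$ and $\mathfrak e(\theta^+)=0$.

\emph{Case 3: $\|g\|\ge4\max\{\tau,b\}$.} For $t\le t_*$, \eqref{e:along} gives
\[
\frac d{dt}J(\vartheta_t)\ge\Big(\frac12-Lt\Big)\|g\|^2 .
\]
If $t_*<1/(2L)$, this derivative is positive at $t_*$. Then $J(\vartheta_t)>J(\vartheta_{t_*})$ for all $t$ slightly larger than $t_*$, which contradicts maximality. So $t_*=1/(2L)$ and $\theta^+\in\Theta$. Integrating, and using $\|\nabla J(\theta)\|\le\frac32\|g\|$ and Lemma~\ref{l:PL}, we find
\[
J(\theta^+)-J(\theta)\ge\frac{\|g\|^2}{8L}\ge\frac{\|\nabla J(\theta)\|^2}{18L}\ge\frac{\mathfrak e(\theta)}{18L\Gamma}\ge c\,\mathfrak e(\theta).
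\]
Hence $\mathfrak e(\theta^+)\le(1-c)\,\mathfrak e(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{The floor.} In part~(a), Lemma~\ref{l:grad} gives $64\Gamma b^2\le CH(\ea+\eta_m^2)$. In part~(b), we have $\ea\le\bar p\,\en$, and so
\[
64\Gamma b^2\le C_1\big[(H+W^2)(\en+\eta_m^4)+H\gamma^B\big]
\]
for a constant $C_1\ge1$ of the same type as $C$, independent of $B$ and $W$. Choose
\begin{equation}\label{e:B}
B=\lceil H\log(2C_1H/\epsilon)\rceil .
\end{equation}
Since $\gamma\le e^{-1/H}$, we get $C_1H\gamma^B\le\epsilon/2$. Also $W=G_1\bar pB\le CH\ell$. For the alternative choice $B=\infty$, we have $\gamma^B=0$ and $W\le CH$. In every case $\mathfrak f+\epsilon/2$ is at most the right side of the asserted bound. In particular $\mathfrak f<\Delta$, and it suffices to prove $\mathfrak e(\theta_K)\le\epsilon/2$.

\emph{Convergence.} Condition on the history before iteration $k$, and suppose that $\theta_k\in\Theta$. By Lemmas~\ref{l:grad} and~\ref{l:median},
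\[
\|\widetilde g_k-h(\theta_k)\|\le12\big(b_*+s_*/\sqrt{n_k}\big)\le12b_*+\tau_k,
\]
except with probability $e^{-M_k/8}\le\delta/[2(K-k)^2]$. These probabilities sum to less than $\delta$. So, with probability at least $1-\delta$, the displayed bound holds at every $k$ for which $\theta_k\in\Theta$.

On this event we claim that
\[
\theta_k\in\Theta\quad\text{and}\quad\mathfrak e(\theta_k)\le\frac\epsilon2(1-c)^{-(K-k)}\qquad(0\le k\le K).
\]
For $k=0$, this follows from \eqref{e:concave} and $(1-c)^{-K}\ge e^{cK}\ge4\Rm/\epsilon$. The induction step is Lemma~\ref{l:step}, because $50\Gamma\tau_k^2=\frac\epsilon2(1-c)^{-(K-k-1)}$. At $k=K$ we obtain $\mathfrak e(\theta_K)\le\epsilon/2$.

\emph{Cost.} The algorithm uses $2\sum_kM_kn_k$ rollouts, and no more oracle calls or reference draws than that. Jensen's inequality for the geometric distribution of mean $1/c$ gives
\[
\sum_{j\ge1}(1-c)^{j-1}\log\frac{2j^2}\delta\le\frac1c\log\frac2{c^2\delta}.
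\]
We have $1/c\le CH$ and $K\le CH\log(1/\epsilon)$. Therefore
\[
\sum_{k<K}M_kn_k\le CK\log\frac{2K^2}\delta+\frac{Cs_*^2}{c\,\epsilon}\log\frac2{c^2\delta}\le\frac{CH(1+s_*^2)}\epsilon\log\frac H\delta .
\]
By Lemma~\ref{l:grad}, $s_*^2\le CH$ in part~(a). In part~(b), $s_*^2\le CH^2\ell^2$, or $s_*^2\le CH^2$ when $B=\infty$.
\end{proof}

\section{Lower Bounds: Proofs of Proposition~\ref{p:global} and Theorem~\ref{t:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{p:global}]
We use a penalization argument in the manner of \citet{ekeland74}. By \eqref{e:concave}, \eqref{e:PD} and Assumptions~\ref{a:score}--\ref{a:fisher}, everywhere on $\bR^d$,
\[
0\le\gap\le2\Rm,\qquad\gap\le\sqrt{\eb}+(G_1/\mu_F)\|\nabla J\| .
\]
Fix $\theta$ and $t>0$. The function $\vartheta\mapsto\gap(\vartheta)-t\|\vartheta-\theta\|^2$ attains its maximum at some $\vartheta_t$. Comparison with $\vartheta=\theta$ gives $\gap(\vartheta_t)\ge\gap(\theta)$ and $t\|\vartheta_t-\theta\|^2\le2\Rm$. Stationarity gives $\|\nabla J(\vartheta_t)\|=2t\|\vartheta_t-\theta\|\le\sqrt{8t\Rm}$. Hence $\gap(\theta)\le\sqrt{\eb}+(G_1/\mu_F)\sqrt{8t\Rm}$. Let $t\downarrow0$.
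\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Both constructions have states $\{0,1,-1\}$ and $\gamma=1/2$. The process starts at $0$ and moves in one step to $1$ or $-1$. These two states are absorbing, and every policy is uniform there. The kernel depends on a number $z$ with $|z|\le1/4$, and the two instances differ in the sign of $z$. The critic is a single unit with identity activation, $r(x,\zeta)=\zeta^\top\phi(x)$, so $\eta_m=0$. The dual oracle is exact integration, which does not depend on $z$.

\medskip\noindent\emph{Construction for \textup{(a)}.}
Let $\mathcal A=\{1,-1\}$, let $\nu$ be counting measure, and take $|z|=17\sqrt\epsilon$. For $\theta\in\bR$, write $t=\tanh\theta$ and set
\[
\pi_\theta(a\mid0)=\frac{1+at}2,\qquad\mathcal P(s\mid0,a)=\frac{1+s(a/2+z)}2\quad(s=\pm1).
\]
Then $p_\theta(0,a)=(1+at)/4$, and $p_\theta(s,a)=(1+s(t/2+z))/8$ for $s=\pm1$. Let $F=-\frac12\|p-q\|_\nu^2$, where $q(0,a)=1/4$ and $q(\pm1,a)=1/8$. Direct calculation gives
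\[
J(\theta)=-\frac{t^2}{16}-\frac{(t/2+z)^2}{32},\qquad\gap(\theta)=\frac9{128}\Big(t+\frac{2z}9\Big)^2 .
\]
If $tz\le0$, then $\gap(\theta)\ge z^2/288>\epsilon$. So no output succeeds on both instances.

Take $\theta_0=0$, so that $|t|\le1/9$ on $\Theta$. The score is $a-t$ at state $0$ and zero elsewhere. We may therefore take $G_1=2$ and $G_2=1$, and $\mathcal I(\theta)=(1-t^2)/2\ge1/4$ on $\Theta$. The pseudo-reward $r_\theta=q-p_\theta$ does not depend on the action at $s=\pm1$, so the advantage vanishes there. At state $0$ the advantage is a centered function of two actions, and hence a multiple of the score. Thus $\eb=0$.

The dual has $\psi(x,y)=q(x)y-y^2/2$. Use one-hot features, $\zeta_0=0$ and $R=2$. Then $G$ is the identity and $r_\theta\in\cF$, so $\ea=\en=0$. Assumptions~\ref{a:dual} and~\ref{a:sep} hold for the set of $[-2,2]$-valued functions, with $\mu_c=L_c=1$, $\bar p=3$ and $L_\psi=0$.

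\medskip\noindent\emph{Construction for \textup{(b)}.}
Let $\mathcal A$ be the circle $\bR/2\pi\mathbb Z$, let $\nu$ be counting measure times the uniform distribution, and take $|z|=10\epsilon$. For an absolute constant $k$ chosen below, set
\[
\pi_\theta(a\mid0)\propto e^{k\cos(a-\theta)},\qquad\mathcal P(s\mid0,a)=\frac{1+sz\cos a}2\quad(s=\pm1).
\]
Let $F(\lambda)=\int r^\circ d\lambda$ with $r^\circ(s,a)=s$. Then $J(\theta)=\frac12z\,c_k\cos\theta$, where $c_k=\E_{a\sim\pi_0(\cdot\mid0)}\cos a$. Take $\theta_0=\pi/2$, so that $\Theta=\{z\cos\theta\ge0\}$. The score at state $0$ is $k\sin(a-\theta)$. It is bounded and Lipschitz, and the Fisher information is a positive constant.

The advantage vanishes at $s=\pm1$, and
\[
A_\theta(0,a)=z\cos\theta\,[\cos(a-\theta)-c_k]-z\sin\theta\,\sin(a-\theta).
\]
The last term is a multiple of the score. The first is orthogonal to the score by symmetry, so it is the regression residual. Suppose that $z>0$ and take $\theta^*=0$; the other case is a rotation by $\pi$. As $k\to\infty$, the law $\pi_{\theta^*}(\cdot\mid0)$ concentrates at $0$, and $c_k\to1$. Uniformly on $\Theta$, the $L_2(\lambda_{\theta^*})$ norm of the residual, divided by $|z|$, therefore tends to
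\[
\frac{\cos\theta\,(1-\cos\theta)}{\sqrt2}\le\frac1{4\sqrt2}<\frac15 .
\]
This ratio does not depend on $|z|$. We can thus fix an absolute $k$ for which $c_k\ge4/5$ and Assumption~\ref{a:fisher} holds with $\sqrt{\eb}=|z|/5=2\epsilon$.

Let $M=e^{2k}$, which is at least $\sup_\theta\|p_\theta\|_\nu$, and define
\[
\Psi(r)=-M\|r-r^\circ\|_\nu-\tfrac12\|r-r^\circ\|_\nu^2 .
\]
This functional is concave, and it satisfies \eqref{e:dual} by Cauchy--Schwarz. Take $\phi=r^\circ$ and $\Omega=[1+\xi,3+\xi]$, where $\xi=\min\{1,\epsilon/(2C_*)\}$. Then $G=2$. On $\cC=\{\zeta r^\circ:\zeta\in\Omega\}$ we have $\nabla\Psi(\zeta r^\circ)=-(M/\sqrt2+\zeta-1)r^\circ$. So Assumption~\ref{a:dual}(i) holds with $\mu_c=L_c=1$, and the oracle is bounded by an absolute constant. The function $\zeta\mapsto\cE_\theta(\zeta r^\circ)$ is increasing on $\Omega$. Hence $\bar r_\theta=(1+\xi)r^\circ$ and $\ea\le\xi^2$.

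The required gap is thus less than $4\epsilon$. If $z\cos\theta\le0$, then $\gap(\theta)\ge c_k|z|/2\ge4\epsilon$. Again no output succeeds on both instances.

\medskip\noindent\emph{Testing.}
In both constructions the transition probabilities from state $0$ lie in $[1/8,7/8]$, and they differ between the two instances by at most $|z|$. Bounding the KL divergence by the $\chi^2$ divergence, each sample contributes at most $64z^2/7\le10z^2$. By the chain rule, the laws $\mathbb P_\pm$ of the whole interaction satisfy $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le10z^2T$.

The inequality of \citet{BH79} states that $\mathbb P_+(E^c)+\mathbb P_-(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_+\|\mathbb P_-))$ for every event $E$. Let $E$ be the event that the output is successful for the instance with $z>0$. Then $2\delta\ge\frac12e^{-10z^2T}$, so $T\ge\log(1/(4\delta))/(10z^2)$. Substituting the two values of $|z|$ proves both parts.
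\end{proof}

\section{Separable Utility Duals and Examples}\label{app:examples}

The following four duals are derived in \citet[Table~2]{NA26}. For KL imitation, the reference measure is the target distribution $Q$. For smoothed entropy, $f(u)=u\log(u+\varsigma)$ on $[0,\infty)$, where $\varsigma>0$.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Utility & $F$ & $\psi(x,y)$ & $r_\theta$\\
\midrule
Entropy & $-\int p\log p\,d\nu$ & $-e^{-y-1}$ & $-1-\log p_\theta$\\
KL imitation & $-\mathrm{KL}(\lambda\|Q)$ & $-e^{-y-1}$ & $-1-\log p_\theta$\\
Quadratic matching & $-\frac12\int(p-q)^2d\nu$ & $q(x)y-y^2/2$ & $q-p_\theta$\\
Smoothed entropy & $-\int f(p)\,d\nu$ & $-f^*(-y)$ & $-f'(p_\theta)$\\
\bottomrule
\end{tabular}
\end{center}

Assume their range conditions on $\Theta$, which make $q$ and the pseudo-rewards bounded. Suppose that $\eta_m\le1$, and let $M=\max\{\Rm,C_r+1\}$. We take $\cC$ to be the set of all measurable $I$-valued functions, for the interval $I$ specified next.

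In the first three rows, let $I=[-M,M]$. Then $\cC$ contains the critics and the pseudo-rewards. On $I$, the function $\psi'$ is bounded, and $\psi''$ is Lipschitz and lies between two negative constants.

For smoothed entropy, let $I=[-M,-\log\varsigma]$. The range condition of \citet{NA26} places the critic values below $-\log\varsigma$. The pseudo-rewards also take values in $I$, since $f'\ge f'(0)=\log\varsigma$. The conjugate $f^*$ is continuously differentiable on $\bR$, and $(f^*)'=(f')^{-1}$ on $[\log\varsigma,M]$. Since $f$ is smooth on $[0,\infty)$ with $f''>0$, the same bounds on $\psi'$ and $\psi''$ hold on $I$, with a one-sided second derivative at the endpoint.

In all four cases, dominated convergence gives $\nabla\Psi(r)=\psi'(\cdot,r)$. Integrating the pointwise bounds proves Assumptions~\ref{a:dual} and~\ref{a:sep}. The oracle $Z_\Psi(\zeta)=\nu_0\psi'(X,r(X,\zeta))g_0(X)$, with $X\sim\nu/\nu_0$, satisfies \eqref{e:oracle} with $S_\Psi=\nu_0\bar pC_\phi$. None of these constants involves $G$ or $D_m$.

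In quadratic matching, the target $q$ may be available only through samples $X'\sim q\,d\nu$. In that case, replace $\nu_0q(X)g_0(X)$ in the oracle by $g_0(X')$, and replace $\nu_0q(X_i)\alpha_i(X_i)$ in \eqref{e:balanced} by $\alpha_i(X_i')$. All conditional means are unchanged, and only the constants $S_\Psi$ and $D_1$ are affected.

\section{Technical Lemmas}

Both lemmas are standard. We include proofs to fix the constants.

\begin{lemma}[Rollout Identities]\label{l:rollout}
Under Assumption~\ref{a:score}, for $\theta\in\Theta$ and bounded measurable $v$,
\[
\E\|S\|^2\le\Sigma^2,\qquad\nabla_\theta\int v\,d\lambda_\theta=\cQ_\theta(v),\qquad\|\cQ_\theta(v)\|\le\Sigma\|v\|_{\lambda_\theta}.
\]
If $[\theta,\theta']\subset\Theta$, then $\|\cQ_\theta(v)-\cQ_{\theta'}(v)\|\le H(G_1^2+G_2)\|v\|_\infty\|\theta-\theta'\|$.
\end{lemma}

\begin{proof}
The scores along a trajectory are martingale differences, and $N$ is independent of the trajectory. Hence $\E\|S\|^2\le G_1^2\,\E(N+1)=\Sigma^2$. Cauchy--Schwarz then gives the bound on $\cQ_\theta(v)$.

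The path $(N,x_0,\dots,x_N)$ has density $P_\theta=\prod_{t\le N}\pi_\theta(a_t\mid s_t)$ with respect to a measure that does not depend on $\theta$. Writing $S_\theta$ for its score sum, we have $\nabla P_\theta=P_\theta S_\theta$. For $\vartheta$ near $\theta$,
\[
\|\nabla P_\vartheta\|\le G_1(N+1)\,e^{G_1(N+1)\|\vartheta-\theta\|}P_\theta .
\]
Since $N$ is geometric, this justifies differentiation under the integral and proves the gradient identity.

Finally, let $\vartheta_t=\theta+t(\theta'-\theta)$. For each path, the map $t\mapsto P_{\vartheta_t}S_{\vartheta_t}$ is Lipschitz. Almost everywhere, its derivative has norm at most
\[
P_{\vartheta_t}\big(\|S_{\vartheta_t}\|^2+G_2(N+1)\big)\|\theta'-\theta\| .
\]
Integrating over $t\in[0,1]$ and over paths proves the last claim.
\end{proof}

\begin{lemma}[Median Selection]\label{l:median}
Let $\widehat g^{(1)},\dots,\widehat g^{(M)}$ be independent, with $\E\|\widehat g^{(l)}-h\|\le t$ for a fixed vector $h$. The estimate selected in Algorithm~\ref{alg} is within $12t$ of $h$ with probability at least $1-e^{-M/8}$.
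\end{lemma}

\begin{proof}
This is the argument of \citet{NY83} and \citet{hsu16}. Call an estimate good if it is within $4t$ of $h$. By Markov's inequality, each estimate is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-M/8}$. On that event every good estimate has radius at most $8t$, and so does the selected one. The selected ball contains more than half of the estimates, so it contains a good one. The triangle inequality completes the proof.
\end{proof}

\end{document}
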